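\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\eps}{\varepsilon}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\Seq}{\textsc{Sequential Snapshot}}
\newcommand{\TS}{\textsc{Target Set}}

\begin{document}
\title{Snapshots of Sequential Threshold Diffusions:\\
Inapproximability and Hardness at Bounded Treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \Seq{} problem asks whether an observed set of active nodes can arise from at
most $k$ seeds when agents with fixed thresholds best respond one at a time and may
deactivate. Askalidis, Berry and Subramanian proved that it is \NP-hard for $k=1$.
We strengthen this in two directions. First, for every fixed $\eps>0$, it is
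\NP-hard to distinguish $n$-node instances where one seed suffices from those where
$n-n^{\eps}$ seeds are necessary, even if all nodes but one have threshold at most
$2$ and degree at most $7$. The trivial approximation ratio $n$ is therefore optimal
up to lower order terms unless $\textsf{P}=\NP$. Second, for $k=2$ and unrestricted
thresholds, the problem is \NP-complete on graphs that become disjoint stars once
two nodes are deleted. Such graphs have treewidth at most $3$. We also give
polynomial time algorithms for fixed $k$ with bounded thresholds, for $k=1$ with
bounded treewidth, and for fixed $k$ on forests.
\end{abstract}

\section{Introduction}

A standard model for the spread of a technology places agents on the nodes of a
graph and lets each of them use the technology when enough of her neighbors do.
Askalidis, Berry and Subramanian \cite{ABS} posed an inverse problem for this model.
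We observe the set $S$ of agents that are active at some moment, called the
\textit{snapshot}, and ask whether $k$ initial adopters could have led to exactly
this set. In the variation called \Seq{}, agents respond one at a time in an order
of our choice, and any agent may deactivate.

The main theorem of \cite{ABS} (Theorem 4 there) is that \Seq{} is \NP-hard for
$k=1$. This separates one seed from two. It leaves open whether a snapshot with a
single initial adopter can always be explained efficiently with a few more. It also
leaves open graphs of bounded treewidth, where activating the whole graph with the
fewest seeds, the \TS{} problem, is tractable.

In this work we address both questions. We show that it is \NP-hard to separate one
seed from $n-n^{\eps}$ seeds, for every fixed $\eps>0$ (Theorem~\ref{thm:one}).
Thus, unless $\textsf{P}=\NP$, an efficient algorithm that is promised a single
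initial adopter may still have to seed almost the entire network. Only one node in
our instances has a threshold above $2$. We then show that with two seeds and
unrestricted thresholds the problem is \NP-complete on graphs of treewidth at most
$3$ and treedepth at most $4$. At treewidth $4$ it is \NP-hard to separate three
seeds from $n-n^{\eps}$ (Theorem~\ref{thm:two}).

Finally, we show that little room is left for restricting these results further
(Theorem~\ref{thm:easy}). For fixed $k$ the problem is polynomial if all thresholds
are bounded, so the one large threshold in Theorem~\ref{thm:one} is needed. For a
fixed budget $k$ and a fixed treewidth bound $w$, the problem is polynomial if $k=1$
or $w=1$, and \NP-complete if $k\ge2$ and $w\ge3$. We do not settle $w=2$ with
$k\ge2$. The structural lemmas behind the algorithms also answer, for sequential
dynamics, a question of \cite{ABS} on the distance between seeds and snapshot.

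One line of related work concerns \TS{}, which grew out of influence maximization
\cite{KKT} and is the case $S=V(G)$ of our problem. Chen \cite{Chen} ruled out the
ratio $O(2^{\log^{1-\eps}n})$ unless \NP{} has quasi-polynomial time algorithms, even
with all thresholds at most $2$. This is the bound stated for \Seq{} in \cite{ABS}.
Charikar, Naamad and Wirth \cite{CNW} ruled out $n^{1/2-\eps}$ under a conjecture on
planted dense subgraphs, and Bazgan et al.\ \cite{BCNS} proved parameterized
inapproximability. We know of no stronger published bound for \Seq{}.
Theorem~\ref{thm:one} exceeds these ratios assuming only $\textsf{P}\ne\NP$, though
it does not apply when every threshold is bounded, or to \TS{} itself. Neither of our
hardness theorems can hold for \TS{} unless $\textsf{P}=\NP$, since that problem is
polynomial for fixed $k$ by enumeration and for fixed treewidth by the algorithm of
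Ben-Zwi et al.\ \cite{BHLN}.

A second line studies dynamics in which nodes can switch back. Bredereck and Elkind
\cite{BE} and Auletta, Ferraioli and Greco \cite{AFG} consider stable outcomes of
majority dynamics, and Baste, Ehard and Rautenbach \cite{BER} consider activating the
whole graph under simultaneous updates. These works do not ask for a prescribed
transient state. Our reductions borrow two ideas. From \cite{ABS} we take the use of
a deactivating seed's threshold as a budget, together with threshold-one nodes through
which that seed activates others. What we add is a way to make almost every node
depend on meeting the budget, however many other seeds there are. Our reduction from
\textsc{3-Partition} is inspired by the one Warmuth and Haussler \cite{WH} gave for
shuffles of words.

\section{Model}

An instance consists of a simple undirected graph $G$ on $n$ nodes, a non-negative
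integer threshold $t_v$ for each node $v$, a snapshot $S\subseteq V(G)$ and a budget
$k\ge1$. We write $t_{\max}$ for the largest threshold and $N(v)$ for the set of
neighbors of $v$. A \textit{step} changes the state of one node $v$. Either $v$ is
inactive, has at least $t_v$ active neighbors and \textit{activates}, or $v$ is
active, has fewer than $t_v$ active neighbors and \textit{deactivates}. Best responses
that change nothing are omitted.

A \textit{run} is a finite, possibly empty, sequence of steps starting from an active
set $S_0$. If the active set at its end is exactly $S$, the run \textit{produces} $S$
and $S_0$ is a \textit{seed set} for $S$. As in \cite{ABS}, $S$ need not be stable.
Let $\opt$ be the least size of a seed set for $S$. The \Seq{} problem asks whether
$\opt\le k$. The empty run shows that $\opt\le|S|\le n$.

\begin{example}\label{ex:star}
Take a star with $M$ leaves of threshold $1$ and a center of threshold $M+1$, and let
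$S$ be the set of leaves. The center alone is a seed set, since it can activate the
leaves and then deactivate. If its threshold is lowered to $M$, it can no longer
deactivate once all leaves are active, and $\opt$ jumps from $1$ to $M$.
\end{example}

\section{Structural Results}

In this section we bound how often nodes can change state. The bounds hold for every
run.

\subsection{The Number of Deactivations}

The first lemma is an energy argument of the kind that is classical for threshold
networks \cite{GFP}. We phrase it with edge orientations, as is done for \TS{} in
\cite{ABW}.

\begin{lemma}\label{lem:count}
A run from $S_0$ contains at most $\sum_{v\in S_0}t_v$ deactivations.
\end{lemma}
\begin{proof}
We maintain an orientation of the edges between active nodes. It is arbitrary at the
start, and when a node activates, all edges from its active neighbors are directed
into it. Let
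\[
\Phi=\sum_{v\text{ active}}\max\{0,\;t_v-\mathrm{indeg}(v)\}.
\]
Initially $\Phi\le\sum_{v\in S_0}t_v$, and an activation leaves $\Phi$ unchanged. If
$v$ deactivates, then $\mathrm{indeg}(v)+\mathrm{outdeg}(v)\le t_v-1$, so the term
that disappears is at least $\mathrm{outdeg}(v)+1$. The term of each out-neighbor of
$v$ grows by at most $1$, and no other term changes. Hence $\Phi$ drops by at least
$1$. Since $\Phi\ge0$, the lemma follows.
\end{proof}

Lowering a threshold that exceeds $n$ to $n$ does not change the dynamics. Every run
therefore has $O(n^2)$ steps, and \Seq{} is in \NP.

\subsection{How Far a Seed Can Be from the Snapshot}

It is asked in \cite{ABS} whether this distance is bounded in terms of $k$ and
$t_{\max}$. Under sequential dynamics it is.

\begin{lemma}
If $S_0$ is an inclusion-minimal seed set for $S$, then every node of $S_0$ is within
distance $|S_0|\,t_{\max}$ of $S$.
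\end{lemma}
\begin{proof}
Fix a run from $S_0$ that produces $S$, and let $Y$ be the set of nodes that are ever
active. If a component of $G[Y]$ misses $S$, we can delete its seeds and its steps,
and what remains is a run that produces $S$. By minimality, each seed is therefore
joined to $S$ by a path in $G[Y]$. On a shortest such path, every node but the last
lies in $Y\setminus S$ and so deactivates at some point. Now apply
Lemma~\ref{lem:count}.
\end{proof}

\subsection{The Pulse Lemma}

A \textit{pulse} of $v$ is an activation of $v$ together with the next deactivation of
$v$. At most two steps of $v$ belong to no pulse: its first deactivation, if $v$ is a
seed, and an activation that is never undone. The case $k=1$ of the next lemma is a
relative of the Clearing Lemma of \cite{ABS}.

\begin{lemma}\label{lem:pulse}
Consider a run from at most $k$ seeds. If $k=1$, or if $G$ is a forest, then every node
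has at most $k$ pulses, and hence changes state at most $2k+2$ times.
\end{lemma}
\begin{proof}
Let $p_v$ be the number of pulses of $v$, and let $[\cdot]$ denote an indicator. For
adjacent $u$ and $v$ put
\[
e(u,v)=\sum_{\text{pulses of }v}\bigl([u\text{ is active at the activation}]
-[u\text{ is active at the deactivation}]\bigr).
\]
In each pulse, $v$ has at least $t_v$ active neighbors at the start and at most
$t_v-1$ at the end. Thus
\begin{equation}\label{eq:node}
\sum_{u\in N(v)}e(u,v)\ge p_v .
\end{equation}
We claim that every edge $uv$ satisfies
\begin{equation}\label{eq:edge}
e(u,v)+e(v,u)\le[u\in S_0][p_v\ge1]+[v\in S_0][p_u\ge1].
\end{equation}
Consider the maximal periods during which $u$ and $v$ are both active. The left side
is the number of periods that begin with a step of a pulse, minus the number that end
with a step of a pulse. A period that begins with a pulse of $v$ ends no later than
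that pulse does. It contributes $0$ unless it ends with a step outside all pulses,
which must be the first deactivation of $u$, with $u\in S_0$. This happens for at most
one period. The same holds with $u$ and $v$ exchanged, which proves \eqref{eq:edge}.

Suppose that $S_0\subseteq\{s\}$. Summing \eqref{eq:node} over all nodes and using
\eqref{eq:edge} gives $\sum_vp_v\le|\{v\in N(s):p_v\ge1\}|$. Hence $p_v\le1$ for all $v$.

Suppose now that $G$ is a forest. Fix a node $v$ and root its tree at $v$. For a node
$u$ with parent $\pi$ let $f(u)=e(u,\pi)$. By \eqref{eq:edge} and then \eqref{eq:node},
\[
f(u)\le[u\in S_0]+[p_u\ge1]-e(\pi,u)\le[u\in S_0]+\sum_{c\text{ child of }u}f(c).
\]
By induction, $f(u)$ is at most the number of seeds in the subtree of $u$. Applying
\eqref{eq:node} at the root gives $p_v\le k$.
\end{proof}

\section{Hardness}

\subsection{One Seed or Almost All Nodes}

\begin{theorem}\label{thm:one}
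For every fixed $\eps>0$ it is \NP-hard to distinguish instances of \Seq{} with
$\opt=1$ from instances with $\opt\ge n-n^{\eps}$. This holds even if all nodes but one
have threshold at most $2$ and degree at most $7$.
\end{theorem}

The theorem rests on the following lemma, which makes the jump in
Example~\ref{ex:star} depend on an arbitrary instance. Let $I=(G,S,\vec t\,)$, and let
$K$ and $M$ be positive integers. Form $I^+$ by adding a set $L$ of $M$ nodes of
threshold $1$ and a node $u$ of threshold $M+K+1$. Join $u$ to every node of
$V(G)\cup L$. The old thresholds are kept, and the new snapshot is $S\cup L$.

\begin{lemma}\label{lem:pad}
If $\opt(I)\le K$, then $\opt(I^+)\le K+1$. If $I$ has a seed set of at most $K$ nodes,
all of threshold $1$, then $\{u\}$ is a seed set in $I^+$. If $\opt(I)>K$, then every
seed set in $I^+$ contains $L$.
\end{lemma}
\begin{proof}
Let $S_0$ be a seed set in $I$ with $|S_0|\le K$. Start from $S_0\cup\{u\}$ and
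activate $L$. Now $u$ has at most $M+K$ active neighbors, so it can deactivate, and we
continue with the run of $I$. If all nodes of $S_0$ have threshold $1$, we can start
from $\{u\}$ and activate $S_0$ first.

For the last claim, take a run that produces $S\cup L$ in which some node of $L$ is not
a seed. Then $u$ is active at some time. Since $u$ is not in the snapshot, it has a
last deactivation. No node of $L$ can activate afterwards, so all of $L$ is active at
that step. As $u$ deactivates, at most $K$ nodes of $G$ are active. From then on $u$
is inactive, so the later steps of nodes of $G$ form a run in $G$ that produces $S$.
Hence $\opt(I)\le K$.
\end{proof}

We use the lemma with $M=(|V(G)|+1)^{\lceil1/\eps\rceil}$. Then $I^+$ has polynomial
size, and its number of nodes $n=M+|V(G)|+1$ satisfies
\begin{equation}\label{eq:M}
M\ge n-M^{\eps}\ge n-n^{\eps}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
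A \textit{target set} is a set from which all nodes can be activated using activations
only. Given a graph $H$ of maximum degree $4$ with all thresholds $2$ and an integer
$K$, it is \NP-complete to decide whether $H$ has a target set of size at most $K$
\cite[Theorem 1]{KLV}. Build $G$ from $H$ by adding, for each node $v$, two nodes
$v',v''$ of threshold $1$ that form a triangle with $v$. Let $I$ be this instance with
$S=V(G)$.

Suppose that $T$ is a target set of $H$ with $|T|\le K$. Then $\{v':v\in T\}$ is a seed
set in $I$: activate $v''$ and $v$ for each $v\in T$, then the rest of $H$, and then
the remaining triangles. By Lemma~\ref{lem:pad}, $\opt(I^+)\le1$. Equality holds
because all thresholds are positive.

Conversely, suppose that $I$ has a seed set of size at most $K$. Let $T$ be the set of
nodes of $H$ whose triangle contains a seed. For $v\notin T$, neither $v'$ nor $v''$
can be active before $v$ first activates. At that step $v$ therefore has two active
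neighbors in $H$. Ordering the nodes of $V(H)\setminus T$ by first activation shows
that $T$ is a target set.

So if $H$ has no target set of size at most $K$, then $\opt(I)>K$, and
$\opt(I^+)\ge n-n^{\eps}$ by Lemma~\ref{lem:pad} and \eqref{eq:M}. Every node of $I^+$
other than $u$ has threshold at most $2$ and degree at most $4+2+1=7$.
\end{proof}

Applying the theorem with $\eps/2$ shows that no polynomial time algorithm has
approximation ratio $n-n^{\eps}$ unless $\textsf{P}=\NP$. Ratio $n$ is trivial. A run
with no seeds has no deactivations by Lemma~\ref{lem:count}, so greedy activation
inside $S$ tests whether $\opt=0$, and otherwise we output $S$.

\subsection{Two Seeds and Bounded Treewidth}

A \textit{star forest} is a disjoint union of stars. If deleting $d$ nodes from a graph
leaves a star forest, the graph has treewidth at most $d+1$ and treedepth at most $d+2$.

\begin{theorem}\label{thm:two}
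\begin{enumerate}
\item[(a)] For every fixed $k\ge2$, \Seq{} is \NP-complete on bipartite graphs that
become star forests after two nodes are deleted.
\item[(b)] For every fixed $\eps>0$, it is \NP-hard to distinguish $\opt\le3$ from
$\opt\ge n-n^{\eps}$ on graphs that become star forests after three nodes are deleted.
\end{enumerate}
\end{theorem}

We prove the theorem through Lemmas~\ref{lem:yes}, \ref{lem:shape} and \ref{lem:no}.
In \textsc{3-Partition} we are given positive integers $a_1,\dots,a_{3m}$ and $B$ with
$\sum_ia_i=mB$ and $B/4<a_i<B/2$. We must decide whether the numbers can be split into
$m$ groups of sum $B$. This is \NP-complete even when the numbers are written in unary
\cite{GJ}. We may assume $m\ge3$. Put
\[
\alpha_i=(m+1)a_i,\qquad C=(m+1)B .
\]
The graph has a \textit{starter} $s$, a \textit{hub} $h$, an \textit{item}
$\{z_i\}\cup A_i$ for each $i\le3m$, and a \textit{bin} $\{y_j\}\cup R_j\cup W_j$ for
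each $j\le m$. Write $A=\bigcup_iA_i$ and $R=\bigcup_jR_j$. The table specifies the
instance.
\begin{center}
\begin{tabular}{c|c|c|c|c}
nodes & how many & neighbors of each & threshold & in $S$\\\hline
$s$ & $1$ & $R$ & $2mC+1$ & no\\
$h$ & $1$ & $A\cup R$ & $2mC+C+1$ & no\\\hline
$z_i$ & $1$ & $A_i$ & $\alpha_i$ & yes\\
$A_i$ & $2\alpha_i$ & $z_i,\ h$ & $1$ & yes\\\hline
$y_j$ & $1$ & $R_j\cup W_j$ & $2C$ & no\\
$R_j$ & $2C$ & $y_j,\ h,\ s$ & $2$ & no\\
$W_j$ & $C-2$ & $y_j$ & $1$ & yes
\end{tabular}
\end{center}
The graph has polynomial size. It is bipartite, with $s$, $h$ and all $z_i$ and $y_j$ on
one side. Deleting $s$ and $h$ leaves stars centered at the nodes $z_i$ and $y_j$.

At any time, let $U$ be the number of active nodes of $A$ and $D$ the number of
inactive nodes of $R$. The hub has $2mC+U-D$ active neighbors. Hence
\begin{equation}\label{eq:hub}
\text{the best response of $h$ is to be active if and only if }U-D>C .
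\end{equation}
The idea is that the hub has to oscillate. Half of an item must be activated while the
hub is on, and the other half can then help to switch the hub back on. About half of a
bin must be deactivated while the hub is off, and the rest can then help to switch it
off again. We will see that the oscillation continues only if items are completed in
batches of total size exactly $C$.

\begin{lemma}\label{lem:yes}
If the partition exists, then $\{s,h\}$ is a seed set for $S$.
\end{lemma}
\begin{proof}
Activate $R$, then every $y_j$, then every $W_j$, and deactivate $s$. Now $h$ is active
and $U-D=0$. For $j=1,\dots,m$ do the following.
\begin{enumerate}
\item For each $i$ in the $j$-th group, activate $\alpha_i$ nodes of $A_i$ and then
$z_i$. Now $U-D=C$. Deactivate $h$.
\item Activate the remaining nodes of these sets $A_i$. Deactivate $C-1$ nodes of $R_j$,
whose only active neighbor is $y_j$. Now $U-D=C+1$.
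\item Deactivate $y_j$, which has $(C+1)+(C-2)=2C-1$ active neighbors. If $j<m$,
activate $h$.
\item Deactivate the other $C+1$ nodes of $R_j$, each of which has at most one active
neighbor. Now $U-D=0$ again.
\end{enumerate}
The steps of $h$ are valid by \eqref{eq:hub}. At the end the active set is $S$.
\end{proof}

For the converse, fix any run from at most two seeds that produces $S$. We say that bin
$j$ is \textit{released} from the first deactivation of $y_j$ onward.

\begin{lemma}\label{lem:shape}
The seeds are $s$ and $h$, and the run has the following properties.
\begin{enumerate}
\item[(i)] Once bin $j$ is released, at least $C-1$ nodes of $R_j$ are inactive and no
node of $R_j$ activates.
\item[(ii)] There is a time $\tau$ at which $h$ and all of $R$ are active, and after
which no node of $R_j$ deactivates while $h$ is active and bin $j$ is unreleased, for
any $j$.
\end{enumerate}
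\end{lemma}
\begin{proof}
A bin without a seed stays inactive until $s$ and $h$ are active together. An item
without a seed stays inactive until $h$ is active. Since $m\ge3$, some bin has no seed,
and this bin meets $S$. So $s$ and $h$ are active together at some time. The threshold
of $s$ exceeds its degree, so $s$ is a seed. If $h$ were not a seed, then until its
first activation all its active neighbors would lie in a single item or bin. There would
be at most $2C$ of them, and $h$ would never activate. Thus the seeds are $s$ and $h$.
The starter deactivates at some time $\theta$ and stays inactive.

Fix $j$. Since $\emptyset\ne W_j\subseteq S$, the node $y_j$ activates. Let $\beta_j$ be
the first time it does. No node of $W_j$ is active before then, so all of $R_j$ is
active at time $\beta_j$. We use two observations.
\begin{enumerate}
\item[(A)] While $s$ and $y_j$ are both active, no node of $R_j$ deactivates. So if
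$\beta_j<\theta$, then $y_j$ and all of $R_j$ are active from $\beta_j$ to $\theta$.
\item[(B)] While $s$ and $y_j$ are both inactive, no node of $R_j\cup W_j$ activates.
So if $\beta_j>\theta$, then all of $R_j$ is active from $\theta$ to $\beta_j$.
\end{enumerate}

By (A), bin $j$ is released only after $\theta$. At that step $y_j$ has at most $2C-1$
active neighbors. By (B) this number cannot grow while $y_j$ is inactive, so no node of
the bin ever activates again. In particular all of $W_j$ is active at the release. At
most $2C-1-(C-2)=C+1$ nodes of $R_j$ are then active, which proves (i).

By (A) and (B), all of $R$ is active at time $\theta$. Let $\tau$ be the last step before
$\theta$ at which a node of $R$ activates, say a node of $R_{j_0}$. Then all of $R$ is
active from $\tau$ to $\theta$. By (A), $y_{j_0}$ is inactive at time $\tau$, so $h$ must
be active. Now consider a time after $\theta$ at which $h$ is active and bin $j$ is
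unreleased. Before $\beta_j$, no node of $R_j$ deactivates, by (B). After $\beta_j$, each
node of $R_j$ has the two active neighbors $y_j$ and $h$. This proves (ii).
\end{proof}

\begin{lemma}\label{lem:no}
If $\opt\le2$, then the partition exists.
\end{lemma}
\begin{proof}
Let $u_i$ be the number of active nodes of $A_i$ and $d_j$ the number of inactive nodes
of $R_j$. Call item $i$ \textit{open} if $z_i$ is active. While $z_i$ is active no node of
$A_i$ deactivates. Hence an open item stays open and has $u_i\ge\alpha_i$. Let $P$ be the
sum of $\alpha_i$ over the open items, and let $r$ be the number of released bins. Split
$U=U_1+U_2$ and $D=D_1+D_2$, where
\begin{align*}
U_1&=P+\sum_{i\text{ not open}}u_i, & U_2&=\sum_{i\text{ open}}(u_i-\alpha_i),\\
D_1&=(C-1)r+\sum_{j\text{ unreleased}}d_j, &
D_2&=\sum_{j\text{ released}}\bigl(d_j-(C-1)\bigr).
\end{align*}
From $u_i\le2\alpha_i$ and $d_j\le2C$ we get
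\begin{equation}\label{eq:bounds}
0\le U_2\le P\le U_1,\qquad (C-1)r\le D_1,\qquad D_2\le(C+1)r .
\end{equation}

Opening an item moves a non-negative amount from $U_1$ to $U_2$. By
Lemma~\ref{lem:shape}(i), releasing a bin moves a non-negative amount from $D_1$ to $D_2$.
If item $i$ is not open and $h$ is inactive, no node of $A_i$ can activate. Together with
Lemma~\ref{lem:shape}, these facts show that from time $\tau$ on:
\begin{itemize}
\item $U_2$ and $D_2$ never decrease;
\item $U_1$ does not increase while $h$ is inactive;
\item $D_1$ does not increase while $h$ is active.
\end{itemize}

The hub is active at time $\tau$ and inactive at the end. Let
$\sigma_1<\rho_1<\sigma_2<\dots<\rho_{q-1}<\sigma_q$ be its steps after $\tau$, where the
$\sigma_\ell$ are deactivations and the $\rho_\ell$ are activations. These steps change
none of the quantities above. We claim that at each of them
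\begin{equation}\label{eq:inv}
D_1\le U_2\qquad\text{and}\qquad U_1\le C+D_2 .
\end{equation}
The first inequality holds at time $\tau$, when $D_1=0$, and it is preserved while $h$ is
active. When $h$ deactivates, \eqref{eq:hub} gives $U_1-D_2\le C+(D_1-U_2)\le C$, which is
the second inequality. That one is preserved while $h$ is inactive. When $h$ activates,
\eqref{eq:hub} gives $D_1-U_2<(U_1-D_2)-C\le0$, which is the first inequality again. The
claim follows by induction.

For $\ell<q$, combining \eqref{eq:bounds}, \eqref{eq:inv} and the monotonicity above gives
\begin{gather*}
(C-1)\,r(\sigma_{\ell+1})\le D_1(\sigma_{\ell+1})\le D_1(\rho_\ell)\le U_2(\rho_\ell)
\le P(\rho_\ell),\\
P(\rho_\ell)\le U_1(\rho_\ell)\le U_1(\sigma_\ell)\le C+D_2(\sigma_\ell)
\le C+(C+1)\,r(\sigma_\ell).
\end{gather*}
Both $P$ and $C$ are multiples of $m+1$, and $r\le m$. Therefore
\begin{equation}\label{eq:squeeze}
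C\,r(\sigma_{\ell+1})\le P(\rho_\ell)\le C\,\bigl(r(\sigma_\ell)+1\bigr).
\end{equation}
In particular, $r$ grows by at most one from $\sigma_\ell$ to $\sigma_{\ell+1}$.

We have $r(\sigma_1)=0$, because $D_1(\sigma_1)\le D_1(\tau)=0$. At the end of the run all
items are open, and $h$ is inactive after $\sigma_q$. So
$mC\le U_1(\sigma_q)\le C+(C+1)r(\sigma_q)$, and since $C>m$ this gives
$r(\sigma_q)\ge m-1$. Thus for each $j=1,\dots,m-1$ there is an $\ell$ with
$r(\sigma_\ell)=j-1$ and $r(\sigma_{\ell+1})=j$. By \eqref{eq:squeeze},
$P(\rho_\ell)=jC$.

The set of open items only grows. We have therefore found nested sets of items of total
sizes $C,2C,\dots,mC$. Their successive differences split the $\alpha_i$ into $m$ groups
of sum $C$, and hence the $a_i$ into $m$ groups of sum $B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Membership in \NP{} was noted after Lemma~\ref{lem:count}. Lemmas~\ref{lem:yes} and
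\ref{lem:no} give (a) for $k=2$. For larger $k$, add $k-2$ isolated nodes of threshold $1$
to the graph and to $S$; each of them must be a seed. For (b), apply Lemma~\ref{lem:pad}
and \eqref{eq:M} with $K=2$ to the instance in the table. Deleting $s$, $h$ and $u$ leaves
a star forest, in which the nodes of $L$ are one-node stars.
\end{proof}

\section{\Seq{} on Restricted Instances}

We now turn the structural results into algorithms.

\begin{theorem}\label{thm:easy}
\Seq{} is solvable in polynomial time in each of the following cases:
\begin{enumerate}
\item[(a)] $k$ and $t_{\max}$ are bounded by constants;
\item[(b)] $k=1$ and the treewidth of $G$ is bounded by a constant;
\item[(c)] $k$ is bounded by a constant and $G$ is a forest.
\end{enumerate}
\end{theorem}

Part (a) is Lemma~\ref{lem:greedy}. Parts (b) and (c) follow from Lemma~\ref{lem:pulse}
and Lemma~\ref{lem:dp} with $c=2k+2$.

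\begin{lemma}\label{lem:greedy}
If all thresholds are at most $t$, where $t\ge1$, then \Seq{} is solvable in time
$n^{O(kt^2)}$.
\end{lemma}
\begin{proof}
The \textit{outline} of a run consists of its seed set $S_0$, the sequence
$v_1,\dots,v_q$ of nodes that deactivate (with repetitions), and for each $i$ the set
$N_i$ of active neighbors of $v_i$ at that step. Here $q\le kt$ by Lemma~\ref{lem:count},
and $|N_i|<t_{v_i}\le t$. So there are $n^{O(kt^2)}$ candidate outlines. For each of them
define
\[
F_{q+1}=S,\qquad
F_i=\bigl(F_{i+1}\cup\{v_i\}\bigr)\setminus\bigl(N(v_i)\setminus N_i\bigr)
\quad(i=q,\dots,1).
\]
Start from $S_0$. In stage $i=1,\dots,q+1$, activate nodes of $F_i$ for as long as
possible, and then, if $i\le q$, deactivate $v_i$. Accept if for some outline all steps
are valid and the final set is $S$.

It remains to show that the outline of a run that produces $S$ is accepted. Let $Y_i$ be
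the active set of that run just before its $i$-th deactivation, and let $Y_{q+1}=S$. We
have $Y_i\setminus\{v_i\}\subseteq Y_{i+1}$ and $Y_i\cap N(v_i)=N_i$, so
$Y_i\subseteq F_i$ by backward induction.

Let $Z_i$ be the active set of the algorithm after the activations of stage $i$. We show
by induction that $Y_i\subseteq Z_i\subseteq F_i$. Stage $i$ starts inside $F_i$, because
$S_0\subseteq Y_1\subseteq F_1$ and $F_{i-1}\setminus\{v_{i-1}\}\subseteq F_i$. Its
starting set contains the corresponding set of the run. From that set the run reaches
$Y_i$ by activations inside $F_i$, and extra active nodes never prevent an activation.
This gives both inclusions. For $i\le q$ they imply that $v_i\in Z_i$ and that the
neighbors of $v_i$ in $Z_i$ lie in $N_i$, so $v_i$ can deactivate. For $i=q+1$ they give
$Z_{q+1}=S$.
\end{proof}

The next lemma extends the dynamic program of \cite{BHLN} from one change per node to a
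bounded number. See \cite{GMRT} for related algorithms for freezing automata networks.

\begin{lemma}\label{lem:dp}
Fix $c$ and $w$. On graphs of treewidth at most $w$, one can compute in polynomial time
the least number of seeds of a run that produces $S$ and changes the state of each node at
most $c$ times.
\end{lemma}
\begin{proof}
A \textit{schedule} for a node is an initial state together with a set of at most $c$ times
in $\{1,\dots,cn\}$ at which it changes state. A run as in the statement assigns schedules
so that:
\begin{enumerate}
\item[(1)] adjacent nodes never change at the same time;
\item[(2)] every node ends in the state prescribed by $S$;
\item[(3)] every change is a best response to the states of the neighbors at that time.
\end{enumerate}
Conversely, schedules with these properties give such a run. We perform the changes in
order of time, and by (1) ties can be broken arbitrarily.

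Compute a nice tree decomposition of width at most $w$ with empty root and leaf bags, in
which each edge is introduced exactly once \cite{Bod,Cyg}. A table entry at a bag
specifies a schedule for each node of the bag. For each change in that schedule, it also
specifies how many neighbors are active at that time along the edges introduced so far.
The entry stores the least number of seeds among the forgotten nodes, over all consistent
assignments of schedules that satisfy (1) on the introduced edges and (2) and (3) at the
forgotten nodes.

Introducing a node tries all schedules, with zero counters. Introducing an edge checks (1)
and updates the counters of its endpoints. A join combines entries with equal schedules,
adding their counters and values. When a node is forgotten, all its edges have been
introduced, so we check (2) and (3) and add $1$ if it is a seed. Each table has
$n^{O(c(w+1))}$ entries, and the value at the root is the answer.
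\end{proof}

\section{Conclusions and Open Problems}

We showed that under sequential dynamics with deactivations it is \NP-hard to tell whether
a snapshot needs one seed or nearly all nodes, and that two seeds already make the problem
hard at treewidth $3$. Both results rely on seeds of large threshold, and
Theorem~\ref{thm:easy}(a) shows that this is unavoidable unless $\textsf{P}=\NP$.

Three cases remain open. The first is treewidth $2$ with fixed $k\ge2$, the only case
missing from the classification by budget and treewidth. The second is forests when $k$ is
part of the input. The third is planar graphs with $k=1$, which our reduction does not
reach because it joins one node to all others.

\begin{thebibliography}{99}
\bibitem{ABW} E.~Ackerman, O.~Ben-Zwi and G.~Wolfovitz. Combinatorial model and bounds for
target set selection. \textit{Theoretical Computer Science} 411, 2010.
\bibitem{ABS} G.~Askalidis, R.~A. Berry and V.~G. Subramanian. Explaining snapshots of
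network diffusions: structural and hardness results. arXiv:1402.6273, 2014.
\bibitem{AFG} V.~Auletta, D.~Ferraioli and G.~Greco. Reasoning about consensus when
opinions diffuse through majority dynamics. In \textit{IJCAI}, 2018.
\bibitem{BER} J.~Baste, S.~Ehard and D.~Rautenbach. Non-monotone target sets for threshold
values restricted to 0, 1, and the vertex degree. arXiv:2007.03959.
\bibitem{BCNS} C.~Bazgan, M.~Chopin, A.~Nichterlein and F.~Sikora. Parameterized
inapproximability of target set selection and generalizations. arXiv:1403.3565, 2014.
\bibitem{BHLN} O.~Ben-Zwi, D.~Hermelin, D.~Lokshtanov and I.~Newman. Treewidth governs the
complexity of target set selection. \textit{Discrete Optimization} 8:87--96, 2011.
\bibitem{Bod} H.~L. Bodlaender. A linear-time algorithm for finding tree-decompositions of
small treewidth. \textit{SIAM Journal on Computing} 25, 1996.
\bibitem{BE} R.~Bredereck and E.~Elkind. Manipulating opinion diffusion in social networks.
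In \textit{IJCAI}, 2017.
\bibitem{CNW} M.~Charikar, Y.~Naamad and A.~Wirth. On approximating target set selection.
In \textit{APPROX/RANDOM}, 2016.
\bibitem{Chen} N.~Chen. On the approximability of influence in social networks.
\textit{SIAM Journal on Discrete Mathematics} 23, 2009.
\bibitem{Cyg} M.~Cygan et al. \textit{Parameterized Algorithms}. Springer, 2015.
\bibitem{GJ} M.~R. Garey and D.~S. Johnson. \textit{Computers and Intractability}.
Freeman, 1979.
\bibitem{GMRT} E.~Goles, P.~Montealegre, M.~R\'ios-Wilson and G.~Theyssier. On the impact
of treewidth in the computational complexity of freezing dynamics. arXiv:2005.11758, 2020.
\bibitem{GFP} E.~Goles-Chacc, F.~Fogelman-Souli\'e and D.~Pellegrin. Decreasing energy
functions as a tool for studying threshold networks. \textit{Discrete Applied Mathematics}
12, 1985.
\bibitem{KKT} D.~Kempe, J.~Kleinberg and \'E.~Tardos. Maximizing the spread of influence
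through a social network. In \textit{KDD}, 2003.
\bibitem{KLV} J.~Kyn\v{c}l, B.~Lidick\'y and T.~Vysko\v{c}il. Irreversible 2-conversion
set in graphs of bounded degree. \textit{Discrete Mathematics and Theoretical Computer
Science} 19(3), 2017. arXiv:1412.4188.
\bibitem{WH} M.~K. Warmuth and D.~Haussler. On the complexity of iterated shuffle.
\textit{Journal of Computer and System Sciences} 28, 1984.
\end{thebibliography}
\end{document}
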